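# A short proof of moment convergence for the regularized least-squares estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of Shimizu's theorem on uniform tail estimates and moment convergence for regularized least-squares estimators in linear regression. For every sample, the scaled estimation error is bounded by a constant plus a multiple of a normalized sum of the noises. No large deviation theory for random fields is needed. One condition of the original theorem is printed in a pointwise form but is used in a uniform form. We prove the theorem under the uniform form and show that it is false under the pointwise one. For symmetric concave or convex regularization terms, the pointwise form suffices.

**Keywords** Moment convergence · Regularized least-squares estimation · Sparse estimation · Basic inequality

## 1 Introduction

Consider the linear regression model

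$$Y_i=\theta_0^\top X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with non-random covariates $X_i=X_{in}\in\mathbb R^p$ and fixed $p$. The true value $\theta_0$ is an interior point of a compact set $\Theta\subset\mathbb R^p$. We write $\theta_0=(z_0,\rho_0)\in\mathbb R^{p_0}\times\mathbb R^{p_1}$, where $z_0=0$ and no component $\rho_{0,l}$ vanishes. Let $\mathfrak p_n:\mathbb R\to[0,\infty)$ be non-random with $\mathfrak p_n(0)=0$. By a regularized least-squares estimator we mean any measurable minimizer $\hat\theta_n=(\hat z_n,\hat\rho_n)$ over $\Theta$ of

$$Z_n(\theta):=\sum_{i=1}^n(Y_i-\theta^\top X_i)^2+\sum_{j=1}^p\mathfrak p_n(\theta_j). \tag{2}$$

Put $\hat w_n:=\sqrt n(\hat\theta_n-\theta_0)$. The main result of Shimizu (2017, Theorem 2) is the *polynomial type large deviation inequality* (PLDI)

$$\sup_{r>0}\sup_{n>0}r^LP(|\hat w_n|\ge r)<\infty,\qquad L>0. \tag{3}$$

It upgrades a weak convergence $\hat w_n\xrightarrow{\mathcal L}\hat w_0$ to

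$$E[|\hat w_n|^q]\to E[|\hat w_0|^q],\qquad q>0, \tag{4}$$

which is needed to justify expansions of prediction errors and AIC-type bias corrections.

Shimizu's proof checks five conditions on the associated random fields and then applies the general theory of Yoshida (2011). The same theory underlies the results of Umezu et al (2015) for generalized linear models, and those of Masuda and Shimizu (2017) and Kinoshita and Yoshida (2019) for general contrast functions.

Direct arguments are known in special cases. Afendras and Markatou (2015) treated $\mathfrak p_n=0$. Closest to our argument is that of Suzuki and Yoshida (2018, (5.2) and Theorem 4), extended by De Gregorio and Iafrate (2021). For a quadratic contrast with a bridge penalty, they bound the regularized estimator sample by sample in terms of an initial estimator. They use the fact that a displacement $w/\sqrt n$ from $\theta_0$ lowers their penalty by at most $O(|w|)$ over the whole parameter space. This fails in Shimizu's setting, for instance for his Seamless-$L_0$ example.

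Like Suzuki and Yoshida, we start from $Z_n(\hat\theta_n)\le Z_n(\theta_0)$, the familiar *basic inequality* (see Bühlmann and van de Geer 2011, Chap. 6). Like Shimizu, we discard the penalty on the zero components. Absorbing a lower power into the quadratic term is a standard way to get rates in probability (Radchenko 2008; Masuda and Shimizu 2017, Lemma 3.5), and a split of the range of $|w|$ at a power of $n$ already appears in Yoshida (2011). What we add is that Shimizu's two conditions on $\mathfrak p_n$ together make the decrease of the penalty *subquadratic in $|w|$ over the whole parameter space*. The theorem then reduces to the even moments of one sum of independent variables, which we bound by counting.

One point in the original statement needs a correction. Its condition (12) is printed as follows: for some $\kappa\in(0,2)$ and every $a\ne0$, there is a $c_a>0$ such that

$$\limsup_{n\to\infty}\Big|\mathfrak p_n\Big(a+\frac b{\sqrt n}\Big)-\mathfrak p_n(a)\Big|\le c_a|b|^\kappa\quad\text{for each } b\in\mathbb R. \tag{5}$$

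The original proof applies this bound uniformly over a range of $b$ that grows with $n$. Without such uniformity the theorem is false, so we state it explicitly. We assume no more than the original proof uses (Remark 1).

Section 2 contains the theorem, its proof and the counterexample to the pointwise reading. In Sect. 3 we show that (5) is enough for the usual regularization terms, and we recover Shimizu's three examples.

## 2 Moment convergence

Let $C_n:=n^{-1}\sum_{i=1}^nX_iX_i^\top$ and $S_n:=n^{-1/2}\sum_{i=1}^n\epsilon_iX_i$. Expanding the squares in (2) gives

$$Z_n\Big(\theta_0+\frac w{\sqrt n}\Big)-\sum_{i=1}^n\epsilon_i^2=w^\top C_nw-2S_n^\top w+\sum_{j=1}^p\mathfrak p_n\Big(\theta_{0,j}+\frac{w_j}{\sqrt n}\Big). \tag{6}$$

**Theorem 1** *For the model* (1) *and the contrast function* (2), *assume that:*

$$\epsilon_1,\epsilon_2,\dots\ \text{are i.i.d.},\quad E[\epsilon_1]=0,\quad \forall k>0,\ E[|\epsilon_1|^k]<\infty; \tag{7}$$

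$$C_n\to C_0\ \text{for a positive-definite matrix } C_0; \tag{8}$$

$$B:=\sup_{n>0}\sup_{i\le n}|X_{in}|<\infty; \tag{9}$$

$$\exists\beta\in\Big(0,\frac12\Big),\ \forall a\neq0,\quad \sup_{n>0}\frac{\mathfrak p_n(a)}{n^{1/2+\beta}}<\infty; \tag{10}$$

$$\begin{aligned}&\exists\kappa\in(0,2),\ \exists\eta>\frac14+\frac\beta2,\ \forall a\ne0,\ \exists c'_a>0,\ \text{for all large } n,\\ &\mathfrak p_n(a)-\mathfrak p_n\Big(a+\frac b{\sqrt n}\Big)\le c'_a(1+|b|^\kappa)\quad\text{whenever } |b|\le n^\eta.\end{aligned} \tag{11}$$

*Then there are non-random constants $R,\lambda>0$ such that, for every $n$ and every sample,*

$$|\hat w_n|\le R+\frac4\lambda|S_n|. \tag{12}$$

*The PLDI* (3) *holds for every $L>0$. If moreover $\hat w_n\xrightarrow{\mathcal L}\hat w_0$, then* (4) *holds for every $q>0$.*

*Proof* First, we prove (12). Let $\lambda:=\lambda_{\min}(C_0)/2$. Choose $N$ so that, for $n\ge N$, we have $\lambda_{\min}(C_n)\ge\lambda$ and the bound in (11) holds at every $a=\rho_{0,l}$. Fix $n\ge N$ and write $t:=|\hat w_n|$. Since $Z_n(\hat\theta_n)\le Z_n(\theta_0)$ and $\mathfrak p_n\ge0=\mathfrak p_n(0)$, the identity (6) gives

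$$\lambda t^2-2|S_n|t\le D_n:=\sum_{l=1}^{p_1}\big\{\mathfrak p_n(\rho_{0,l})-\mathfrak p_n(\hat\rho_{n,l})\big\}. \tag{13}$$

For a non-random constant $c$ not depending on $n$, we have

$$D_n\le\begin{cases}c(1+t^\kappa)&\text{if } t\le n^\eta,\ \text{by (11)},\\[2pt] c\,n^{1/2+\beta}\le c\,t^{(1/2+\beta)/\eta}&\text{if } t>n^\eta,\ \text{by (10) and } \mathfrak p_n\ge0.\end{cases}$$

Both exponents of $t$ are less than $2$. Hence there is a non-random $R$, not depending on $n$, such that $t>R$ implies $D_n\le\lambda t^2/2$. In that case (13) gives $t\le4|S_n|/\lambda$. This proves (12) for $n\ge N$. Taking $R\ge\sqrt N\operatorname{diam}\Theta$ covers $n<N$.

Second, we bound the moments of $S_n$ by the classical counting argument from the method of moments. For a positive integer $m$ and a coordinate $j$,

$$E[S_{n,j}^{2m}]=\frac1{n^m}\sum_{i_1,\dots,i_{2m}=1}^nE\Big[\prod_{k=1}^{2m}\epsilon_{i_k}X_{i_k,j}\Big]\le(mB)^{2m}E[\epsilon_1^{2m}]. \tag{14}$$

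Indeed, a term vanishes if some index occurs exactly once. The remaining terms have at most $m$ distinct indices, so there are at most $n^mm^{2m}$ of them. By Hölder's inequality, each is at most $B^{2m}E[\epsilon_1^{2m}]$.

By (12) and (14), $\sup_nE[|\hat w_n|^L]<\infty$ for every $L>0$, and Markov's inequality gives (3). Taking $L>q$ shows that $(|\hat w_n|^q)_n$ is uniformly integrable, so the weak convergence implies (4). □

*Remark 1* Conditions (7)–(10) follow from conditions (8)–(11) of Shimizu (2017), which also require a polynomial rate in our (8) and local uniformity in $a$ in our (10).

As for our (11), the display between (18) and (19) of that paper applies the bound in (5), with a constant free of $n$ and $w$, on the sets

$$\{w:\ r\le|w|\le n^{(1-\alpha)/2}\},\qquad r>0,$$

where $2\alpha<1-2\beta$. Since $(1-\alpha)/2>1/4+\beta/2$, this use of (5) implies (11) with $\eta=(1-\alpha)/2$. Both proofs need the bound only at $a=\rho_{0,l}$. Condition (11) also holds if the limit superior in (5) is replaced by a supremum over $n$. □

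*Remark 2* The proof covers the random design of Shimizu (2017, Remark 1). There the covariates are independent of the noises, $C_0>0$ is constant, and for some $\delta>0$ and all $k>0$,

$$\sup_{n>0}E\big[|n^\delta(C_n-C_0)|^k\big]<\infty,\qquad\sup_{n>0}\sup_{i\le n}E[|X_{in}|^k]<\infty.$$

The bound (14) holds with $B^{2m}$ replaced by $\sup_{n}\sup_{i\le n}E[|X_{in}|^{2m}]$, and (12) holds on the event $\{\lambda_{\min}(C_n)\ge\lambda\}$. The complementary event has probability $O(n^{-k\delta})$ for every $k$, and on it $|\hat w_n|\le\sqrt n\operatorname{diam}\Theta$. All moments of $\hat w_n$ therefore remain bounded. □

The next proposition shows that (5) cannot replace (11), even if it holds uniformly on compact sets of $b$. It also shows that the lower bound on $\eta$ in (11) is sharp.

**Proposition 1** *Assume* (7)–(9), *with $p_1=1$ and $\rho_0=1$. Let $\beta\in(0,1/2)$ and $\eta=1/4+\beta/2$. There are continuous regularization terms with $\sup_x\mathfrak p_n(x)=O(n^{1/2+\beta})$ such that, for every $a$ and all large $n$,*

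$$\mathfrak p_n\Big(a+\frac b{\sqrt n}\Big)=\mathfrak p_n(a)\quad\text{whenever } |b|\le n^\eta, \tag{15}$$

*and yet $P(|\hat w_n|>n^\eta)\to1$. In particular,* (5) *holds, while* (3) *fails for every $L>0$.*

*Proof* Let $e:=(0,\dots,0,1)^\top$, $H:=4e^\top C_0e+1$ and $d_n:=\min\{n^{\eta-1/2},1/2\}$. Then $d_n\to0$. Define

$$\mathfrak p_n(x):=Hn^{2\eta}\min\Big\{1,\frac{(|x|-1+2d_n)_+}{d_n}\Big\},$$

where $(x)_+=\max\{x,0\}$. This function vanishes for $|x|\le1-2d_n$ and equals its maximum $Hn^{1/2+\beta}$ for $|x|\ge1-d_n$. For large $n$, the interval $[a-d_n,a+d_n]$ lies in the first region if $|a|<1$, and in the second if $|a|\ge1$. This gives (15).

By (14), $S_n=O_p(1)$. Uniformly in $|w|\le n^\eta$, the right-hand side of (6) is therefore at least

$$Hn^{2\eta}-2|S_n|n^\eta=\{H+o_p(1)\}n^{2\eta}.$$

Now take $w=-2n^\eta e$. For large $n$ the point $\theta_0+w/\sqrt n$ belongs to $\Theta$ and has zero penalty, so the right-hand side of (6) equals

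$$4n^{2\eta}e^\top C_ne+4n^\eta S_n^\top e=\{H-1+o_p(1)\}n^{2\eta}.$$

Hence, with probability tending to one, no minimizer satisfies $|w|\le n^\eta$. □

## 3 Examples

For regularization terms of the usual shapes, the uniformity in (11) is automatic.

**Corollary 1** *Assume* (7)–(10) *and the pointwise condition* (5). *Suppose that each $\mathfrak p_n$ is even, and is concave or convex on $[0,\infty)$. Then all conclusions of Theorem 1 hold. Thus, for such terms, Theorem 2 of Shimizu* (2017) *is valid exactly as printed.*

*Proof* We verify (11) with $\kappa=1$ and any $\eta\in(1/4+\beta/2,1/2)$. By symmetry, let $a>0$. In both cases $\mathfrak p_n$ is non-decreasing on $[0,\infty)$, because $\mathfrak p_n\ge0=\mathfrak p_n(0)$. So we need only consider $-n^\eta\le b<0$. For large $n$, all such $b$ satisfy $a+b/\sqrt n\ge a/2>1/\sqrt n$. Comparing slopes of chords, we get

$$\frac{\mathfrak p_n(a)-\mathfrak p_n(a+b/\sqrt n)}{|b|}\le\begin{cases}\mathfrak p_n(a/2)-\mathfrak p_n(a/2-1/\sqrt n)&\text{(concave case)},\\[2pt] \mathfrak p_n(a+1/\sqrt n)-\mathfrak p_n(a)&\text{(convex case)}.\end{cases}$$

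The right-hand side does not involve $b$, and it is bounded for large $n$ by (5). □

Below we assume (7)–(9). Each example has the shape required in Corollary 1, so only (10) and (5) remain to be checked. We then obtain (3), and also (4) whenever $\hat w_n$ has a weak limit. For the limit laws, see Shimizu (2017, Sect. 3) and the references there.

### 3.1 Sparse-bridge

Let $\mathfrak p_n(x)=\lambda_n|x|^\gamma$ with $\gamma>0$ and $0\le\lambda_n=O(\sqrt n)$. This includes the sparse-bridge estimator of Radchenko (2005) in the regime $\lambda_n/\sqrt n\to\lambda_0\ge0$, and the $\sqrt n$-consistent bridge estimators of Knight and Fu (2000). Condition (10) holds for every $\beta$. Since $|x|^\gamma$ is differentiable at $a\ne0$, (5) holds with $\kappa=1$.

### 3.2 SCAD

For $\tau>2$, the regularization term of Fan and Li (2001) can be written as

$$\mathfrak p_n(x)=n\int_0^{|x|}\min\Big\{\lambda_n,\frac{(\tau\lambda_n-s)_+}{\tau-1}\Big\}\,\mathrm ds.$$

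The integrand is non-increasing, so $\mathfrak p_n$ is concave on $[0,\infty)$. Let $0\le\lambda_n=O(n^{\beta-1/2})$ for some $\beta\in(0,1/2)$. Then $\mathfrak p_n(x)\le n\lambda_n|x|$ gives (10). The function is constant on $\{|x|\ge\tau\lambda_n\}$ and $\lambda_n\to0$, so the left-hand side of (5) is zero.

### 3.3 Seamless-$L_0$

The regularization term of Dicker et al (2013) is

$$\mathfrak p_n(x)=\frac{2n\lambda_n}{\log2}\log\Big(\frac{|x|}{|x|+\tau_n}+1\Big).$$

Let $0\le\lambda_n=O(n^{\beta-1/2})$ for some $\beta\in(0,1/2)$, and let $0<\tau_n=O(n^{-3/2})$. Then $\mathfrak p_n\le2n\lambda_n$ gives (10). For $x>0$,

$$\mathfrak p_n'(x)=\frac{2n\lambda_n\tau_n}{(\log2)(2x+\tau_n)(x+\tau_n)}.$$

This derivative is non-increasing, so $\mathfrak p_n$ is concave on $[0,\infty)$. It is also $O(n^{\beta-1})$ uniformly on $x\ge|a|/2$, so the left-hand side of (5) is again zero.
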